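\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\J}{\mathcal J}
\newcommand{\HH}{\mathcal H}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\sT}{\mathsf T}
\newcommand{\rad}{\mathfrak r}
\newcommand{\Bbar}{\overline B}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\br}[1]{\lfloor #1\rfloor}
\newcommand{\IRR}{\textup{IRR}}
\newcommand{\Mat}{\textup{Mat}}
\newcommand{\Inj}{\textup{Inj}}

\begin{document}

\title{Spectral analysis for data on arbitrary finite semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
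Malandro used the groupoid basis to reduce spectral analysis on a finite inverse semigroup to spectral analysis on groups. We extend this reduction to all finite semigroups. We construct a canonical rational basis of the complex semigroup algebra, equal to the groupoid basis in the inverse case, such that when it is declared orthonormal the orthogonal complement of the radical is a subalgebra. In this basis a dataset is analyzed, without loss of information, by group spectral analysis on each $\HH$-class followed by row and column projections computed from the sandwich matrix. These projections are trivial exactly when the sandwich matrix is zero or invertible. For the full and partial transformation monoids we obtain them from a formula for the singular values of the sandwich matrices.
\end{abstract}

\maketitle

\section{Introduction}

In spectral analysis one studies a dataset by splitting it into orthogonal pieces that respect the symmetries of the set on which it is recorded. Diaconis \cite{Diaconis} developed the method for elections. A tally of complete rankings is an element of the group algebra $\C S_n$. It is projected onto the isotypic subspaces, and each projection is summarized by its inner products with functions that have a plain meaning, such as the indicator that a given candidate is in a given position.

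Malandro \cite{Malandro} carried the method over to the rook monoid $R_n$, whose elements are the partial rankings. He declares Steinberg's groupoid basis \cite{Steinberg} orthonormal. His main theorem \cite[Theorem 4.4]{Malandro} states that the resulting analysis is the same as sorting the votes by domain and range and applying the method of Diaconis to each pile. He also proves the underlying statements about projections and orthogonality for every finite inverse semigroup \cite[Theorems C.2 and C.3]{Malandro}. His arguments use the semisimplicity of the algebra, which fails for rankings with ties. He ends by asking what spectral analysis should mean when $\C S$ is not semisimple, particularly for the full transformation monoid $T_n$, and whether his inner product has an analogue for a general finite semigroup $S$.

In this paper we remove the hypothesis that $S$ is inverse, and put no other hypothesis in its place. We have four results. First, we isolate three properties of the groupoid basis and call a basis with these properties a {\em spectral basis}. Theorem \ref{ThmExist} gives every finite semigroup a canonical one. Second, our main result, Theorem \ref{ThmMain}, shows that any spectral basis reduces spectral analysis on $S$ to spectral analysis on groups. One analyzes the data on each $\HH$-class with a group, arranges the results for each $\J$-class in a table, and applies explicit projections to the rows and columns of the table. This splits the table into a part seen by the irreducible representations and three residual parts which they miss. For inverse semigroups the residual parts vanish and we recover Malandro's theorem. Third, Theorem \ref{ThmSemigroup} extends his second theorem \cite[Theorem 4.6]{Malandro}, in which the data are attached to the natural basis of $\C S$, and Theorem \ref{ThmIsotypic} adjusts the inner product on the radical so that isotypic subspaces are orthogonal there too. Fourth, Theorem \ref{ThmPoisson} makes the row and column projections explicit for $T_n$ and for the partial transformation monoid $PT_n$. It expresses the squared singular values of their sandwich matrices as Poisson averages of content polynomials.

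Fourier inversion for inverse semigroups is treated in \cite{MalandroInv}. The groupoid basis itself has been extended to ample semigroups by Guo and Chen \cite{GuoChen}, and to certain Ehresmann and reduced $E$-Fountain semigroups by Stein \cite{Stein1,Stein2}. Related bases are known for left regular bands \cite{Saliola} and left regular bands of groups \cite{BBS}. Those constructions say more about multiplication than ours does, but each needs special structure on $S$. For general $S$ we build on the Clifford--Munn--Ponizovskii theory \cite{CP,Munn,SteinbergBook}, and on the splitting of a single sandwich algebra, which goes back to Brown \cite{Brown}. A subalgebra complementary to the radical exists by Wedderburn's principal theorem, and Taft \cite{Taft} showed that it can be taken invariant under a finite group of symmetries. An arbitrary complement does not come from a spectral basis, however. Its leading terms must match the Moore--Penrose inverses of all the sandwich matrices at once. We show that this can always be arranged, and then apply Hochschild's correction argument \cite{Hochschild}.

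The paper is arranged as follows. Section \ref{SecSemigroups} recalls how a finite semigroup is laid out in tables, and Section \ref{SecReps} recalls group spectral analysis and the Fourier transform on a semigroup. Section \ref{SecMain} contains our results, and Section \ref{SecConclusion} lists some questions. Appendix \ref{AppBasic} proves the classical facts in the form we use, Appendix \ref{AppExist} constructs the basis, and Appendix \ref{AppPoisson} computes the singular values.

\section{Rankings with ties and finite semigroups}
\label{SecSemigroups}

Write $[n]=\{1,\ldots,n\}$. A voter who gives each of $n$ candidates a grade in $[n]$, with repetitions allowed, submits a map $[n]\to[n]$. These maps, composed from right to left, form the monoid $T_n$. If candidates may be left ungraded we obtain the monoid $PT_n$ of partial maps, whose injective elements form $R_n$.

Green's relations sort the elements of any semigroup in the way that rank, range and domain sort partial rankings. Let $S$ be a finite semigroup, and let $S^1$ be $S$ with an identity adjoined if it has none. Elements $s,t$ lie in the same $\J$-class if $S^1sS^1=S^1tS^1$, in the same $\mathcal R$-class if $sS^1=tS^1$, and in the same $\mathcal L$-class if $S^1s=S^1t$. They lie in the same $\HH$-class if the last two conditions both hold. A $\J$-class is {\em regular} if it contains an idempotent.

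For $\J$-classes $K,J$ write $K\le J$ if $K\subseteq S^1JS^1$. Let $S_{\le J}$ and $S_{<J}$ be the unions of the classes $K\le J$ and $K<J$, and put
\[
M_J=\C S_{\le J}/\C S_{<J}.
\]
This is an algebra and a $\C S^1$-bimodule, with basis $J$. We denote its product and both actions by a dot, and we write $a_J$ for the image in $M_J$ of $a\in\C S_{\le J}$. Such an element $a$ acts on $M_J$ as $a_J$ does, and it acts as zero on $M_K$ unless $K\le J$. The next statement is classical; see Appendix \ref{AppBasic}.

\begin{prop}
\label{PropCoords}
For each $\J$-class $J$ there are a group $G=G_J$, sets $I,\Lambda$, and a bijection $I\times G\times\Lambda\to J$ with the following properties.
\begin{enumerate}
\item[(a)] The $\HH$-classes in $J$ are the images $H_{il}$ of the sets $\{i\}\times G\times\{l\}$.
\item[(b)] Identify $M_J$ with the $I\times\Lambda$ matrices over $\C G$ by sending $(i,g,l)$ to $gE_{il}$, where $E_{il}$ is a matrix unit. There are square matrices $\sL_J(a),\sR_J(a)$ over $\C G$ for $a\in\C S^1$, and a $\Lambda\times I$ matrix $P=P_J$ over $G\cup\{0\}$, such that
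\[
a\cdot X=\sL_J(a)X,\qquad X\cdot a=X\sR_J(a),\qquad X\cdot Y=XPY.
\]
\item[(c)] $P\neq0$ if and only if $J$ is regular. In that case $G$ is a maximal subgroup of $S$ and the bijection has the form $(i,g,l)\mapsto x_igy_l$. For $s\in S^1$, the $(l,i)$ entry of $P\sL_J(s)$ is then $y_lsx_i$ if this lies in $G$, and is $0$ otherwise.
\end{enumerate}
\end{prop}

The group $G_J$ is the {\em Sch\"utzenberger group} of $J$, and $P_J$ is its {\em sandwich matrix}. We fix such coordinates once and for all, and drop the subscript $J$ when it is understood. A dataset $f:S\to\C$ now becomes a collection of tables $F_J\in M_J$. The $(i,l)$ entry of $F_J$ is the restriction of $f$ to $H_{il}$, regarded as an element of $\C G$.

\section{Representations and spectral analysis}
\label{SecReps}

Let $G$ be a finite group, and give $\C G$ the inner product in which $G$ is orthonormal. Let $\IRR(G)$ be a complete set of inequivalent irreducible representations. For $\rho\in\IRR(G)$, of degree $d_\rho$, let $e_\rho\in\C G$ be the corresponding central idempotent. Suppose that each $\rho$ is paired with a family of {\em interpretable functions} $\phi\in\C G$. The {\em group spectral analysis} of $f\in\C G$ consists of the numbers $\ip{e_\rho f,\phi}$. For $G=S_k$, Diaconis pairs the partition $(k-1,1)$ with the indicators of the events $g(i)=j$, pairs $(k-2,2)$ with those of the events $g\{i,i'\}=\{j,j'\}$, and so on. Each of his families is closed under left and right translation.

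Now fix a $\J$-class $J$, and give $M_J$ the inner product in which $J$ is orthonormal. For a matrix $A$ over $\C G$, let $A^\dagger$ be obtained by transposing, conjugating coefficients and inverting group elements. The adjoint of left or right multiplication by $A$ is multiplication by $A^\dagger$ on the same side.

The self-adjoint matrix $P^\dagger P$ has a minimal polynomial with rational coefficients and simple roots. Choose a rational polynomial $q$ with $q(\theta)=1/\theta$ at each nonzero root $\theta$, and set
\begin{equation}
\label{EqMP}
Q=Q_J=q(P^\dagger P)P^\dagger,\qquad \alpha=QP,\qquad \beta=PQ.
\end{equation}
Thus $Q$ is the Moore--Penrose inverse of $P$ \cite{Penrose}. Its entries lie in $\Q G$, it satisfies $PQP=P$ and $QPQ=Q$, and $\alpha,\beta$ are self-adjoint idempotents. Being an $I\times\Lambda$ matrix, $Q$ is an element of $M_J$, and
\[
Q\cdot Q=Q,\qquad Q\cdot X=\alpha X,\qquad X\cdot Q=X\beta.
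\]
For $a\in\C S$ put $\pi_J(a)=Q\cdot a\cdot Q$, and define
\[
B_J=\alpha M_J\beta,\qquad N_J=\{X\in M_J:PXP=0\},\qquad \Bbar=\bigoplus_JB_J.
\]
Let $\rad$ be the Jacobson radical of $\C S$. We use the Clifford--Munn--Ponizovskii theory in the following form, proved in Appendix \ref{AppBasic}.

\begin{prop}
\label{PropRad}
Let $S$ be a finite semigroup.
\begin{enumerate}
\item[(a)] $B_J$ is a semisimple subalgebra of $M_J$ with identity $Q_J$. If $J$ is regular, its minimal ideals are the $e_\rho B_J$ for $\rho\in\IRR(G_J)$. Otherwise $B_J=0$.
\item[(b)] $N_J=\{X:M_J\cdot X\cdot M_J=0\}$, and $B_J=N_J^\perp$. Hence $N_J$ is a sub-bimodule with cube zero, and $N_J$, $B_J$, $Q_J$ do not depend on the coordinates.
\item[(c)] $\pi=\bigoplus_J\pi_J:\C S\to\Bbar$ is a surjective algebra homomorphism with kernel $\rad$. If $a\in\C S_{\le J}$, then $\pi_J(a)=\alpha a_J\beta$, and $\pi_K(a)=0$ unless $K\le J$.
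\item[(d)] If $\sigma:\Bbar\to\C S$ is an algebra homomorphism with $\pi\sigma=\textup{id}$, then $\sigma(B_J)\subseteq\C S_{\le J}$.
\end{enumerate}
\end{prop}

The irreducible representations of $\C S$ are therefore indexed by the pairs $(J,\rho)$ with $J$ regular. Knowing $\pi(f)$ is the same as knowing the image of $f$ in all of them, so we call $\pi$ the {\em Fourier transform}.

\section{Finite semigroup spectral analysis}
\label{SecMain}

\subsection{Spectral bases}

Call a family $\{\br s\}_{s\in S}$ in $\C S$ {\em unitriangular} if $\br s-s\in\C S_{<J}$ whenever $s\in J$. Such a family is a basis. We extend $s\mapsto\br s$ linearly to maps $M_J\to\C S_{\le J}$, so that $\br X_J=X$.

\begin{defn}
\label{DefSpectral}
Let $\{\br s\}_{s\in S}$ be a basis of $\C S$, and let $\ip{\cdot,\cdot}$ be the inner product in which it is orthonormal. The basis is a {\em spectral basis} if
\begin{enumerate}
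\item[(S1)] it is unitriangular;
\item[(S2)] the orthogonal complement $B=\rad^\perp$ is a subalgebra; and
\item[(S3)] each subspace $\br{M_J}$ is stable under left and right multiplication by $B$.
\end{enumerate}
\end{defn}

By (S2), the orthogonal projection onto $B$ respects convolution and has the same kernel as the Fourier transform. Comparing images in $M_J$, we see that in the presence of (S1), condition (S3) is equivalent to
\begin{equation}
\label{EqBimod}
b\br X=\br{b\cdot X},\qquad \br Xb=\br{X\cdot b}\qquad(b\in B,\ X\in M_J).
\end{equation}

If $S$ is inverse, its groupoid basis is $\br s=\sum_{t\le s}\mu(t,s)t$, where $\mu$ is the M\"obius function of the natural partial order. This basis is unitriangular, $\rad=0$, and each $\br{M_J}$ is an ideal \cite{Steinberg}. It is therefore a spectral basis. Theorem \ref{ThmSemigroup} will show that it is the only one.

\begin{thm}
\label{ThmExist}
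There is a construction, involving no choices, which assigns to every finite semigroup $S$ a spectral basis with rational coefficients. It satisfies $\varphi(\br s)=\br{\varphi(s)}$ for every isomorphism or anti-isomorphism $\varphi$. If $S$ is a monoid, then $u\br sv=\br{usv}$ for all units $u,v$.
\end{thm}

The proof is in Appendix \ref{AppExist}. For $T_n$ and $PT_n$ the last assertion says that the basis is unaffected by relabeling the candidates and, independently, the grades.

\subsection{Spectral analysis under the spectral basis association}

Fix any spectral basis of $\C S$. Under the {\em spectral basis association}, a dataset $f:S\to\C$ with tables $F_J$ is identified with
\[
\sum_{s\in S}f(s)\br s=\sum_J\br{F_J}.
\]
Write $F_J^\rho=e_\rho F_J$. This table is obtained by applying the group isotypic projection for $\rho$ separately on each $\HH$-class in $J$.

The Fourier transform restricts to an isomorphism $B\to\Bbar$. For $J$ regular, let $V^{00}_{J,\rho}$ be the isotypic subspace of $B$ belonging to $(J,\rho)$, that is, the minimal ideal which $\pi$ maps onto $e_\rho B_J$. For $J$ not regular, put $V^{00}_{J,\rho}=0$. Set
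\[
\alpha_0=\alpha,\quad\alpha_1=1-\alpha,\qquad\beta_0=\beta,\quad\beta_1=1-\beta,
\]
and define the {\em residual subspaces} $V^{ab}_{J,\rho}=\br{\alpha_ae_\rho M_J\beta_b}$ for $ab\in\{01,10,11\}$.

\begin{thm}
\label{ThmMain}
Let $S$ be any finite semigroup, with any spectral basis.
\begin{enumerate}
\item[(a)] $\C S$ is the orthogonal direct sum of the subspaces $V^{ab}_{J,\rho}$, and each of them is a $B$-bimodule. The subspaces $V^{00}_{J,\rho}$ sum to $B$, and the residual subspaces sum to $\rad$.
\item[(b)] Under the spectral basis association, the projection of a dataset $f$ onto $V^{ab}_{J,\rho}$ is
\[
f^{ab}_{J,\rho}=\br{\alpha_aF_J^\rho\beta_b}\qquad(a,b\in\{0,1\}).
\]
In particular, the isotypic projection for the irreducible representation $(J,\rho)$ is $\br{QP\,F_J^\rho\,PQ}$, and it depends only on the data on $J$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\sigma:\Bbar\to B$ be the inverse of $\pi|_B$. We first show that $\sigma(B_J)\subseteq\br{M_J}$. Let $w\in\sigma(B_J)$ and $\varepsilon=\sigma(Q_J)$. By Proposition \ref{PropRad}(d) and (S1) we can write $w=\sum_{K\le J}w^K$ with $w^K\in\br{M_K}$. Since $w=\varepsilon w\varepsilon$, condition (S3) gives $w^K=\varepsilon w^K\varepsilon$. Hence $\pi(w^K)$ lies in the summand $B_J$ of $\Bbar$. For $K<J$ we have $\pi_J(w^K)=0$, and so $w^K\in\rad$. Then
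\[
\|w^K\|^2=\ip{w,w^K}=0,
\]
because $w\in\rad^\perp$. Thus $w\in\br{M_J}$.

It follows that $\rad=B^\perp$ is the sum over $J$ of the orthogonal complements of $\sigma(B_J)$ in $\br{M_J}$. If $\br X$ lies in this complement, then $\alpha X\beta=\pi_J(\br X)=0$, so $X\in N_J$. The complement has dimension $\dim M_J-\dim B_J=\dim N_J$, and therefore equals $\br{N_J}$. Since $X\mapsto\br X$ is an isometry, $\sigma(B_J)=\br{N_J^\perp}=\br{B_J}$. Applying $\pi_J$ now gives
\begin{equation}
\label{EqSigma}
\sigma(X)=\br X\qquad(X\in B_J).
\end{equation}
So the formula $V^{ab}_{J,\rho}=\br{\alpha_ae_\rho M_J\beta_b}$ also holds for $ab=00$.

The maps $X\mapsto\alpha X$, $X\mapsto X\beta$ and $X\mapsto e_\rho X$ are commuting orthogonal projections of $M_J$. This gives the orthogonal decomposition and part (b). The residual subspaces for $J$ sum to $\br{N_J}$, so all of them together sum to $\rad$.

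Finally, by (\ref{EqSigma}) the first two projections are the left and right actions of the central idempotent $\varepsilon=\br{Q_J}$ of $B$. The third commutes with multiplication by every matrix over $\C G$. All three are therefore $B$-bimodule endomorphisms of $M_J$, and (\ref{EqBimod}) shows that each $V^{ab}_{J,\rho}$ is a $B$-bimodule.
\end{proof}

We obtain a sum of squares that accounts for the whole dataset:
\[
\sum_{s\in S}|f(s)|^2=\sum_{J,\rho,a,b}\|\alpha_aF_J^\rho\beta_b\|^2.
\]
If the complex matrix $\rho(P)$ has rank $r$, then so do $\rho(\alpha)$ and $\rho(\beta)$. The subspaces with $ab=00,01,10,11$ thus have dimensions
\begin{equation}
\label{EqDims}
r^2,\qquad r(d_\rho|\Lambda|-r),\qquad(d_\rho|I|-r)r,\qquad(d_\rho|I|-r)(d_\rho|\Lambda|-r).
\end{equation}

An interpretable function $\phi$ on $G_J$ gives an interpretable function $\phi E_{il}$ on $S$, supported on $H_{il}$. For $R_n$ these are the functions used in \cite{Malandro}.

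\begin{defn}
The {\em spectral analysis} of $f\in\C S$ consists of the inner products of the projections of $f$ onto the $V^{ab}_{J,\rho}$ with the elements $\br{\phi E_{il}}$, where $H_{il}\subseteq J$ and $\phi$ is paired with $\rho$.
\end{defn}

\begin{cor}
\label{CorStats}
Under the spectral basis association, the statistics do not depend on the spectral basis. They are
\begin{equation}
\label{EqStats}
\ip{f^{ab}_{J,\rho},\br{\phi E_{il}}}=\sum_{j\in I,\ m\in\Lambda}\ip{e_\rho(F_J)_{jm},\ (\alpha_a)_{ji}\,\phi\,(\beta_b)_{lm}}.
\end{equation}
Their sum over $a,b$ is the group statistic $\ip{e_\rho(F_J)_{il},\phi}$. Conversely, if the family paired with $\rho$ is closed under left and right translation, each of them is a rational linear combination of the group statistics of the $\HH$-classes in $J$.
\end{cor}

\begin{proof}
By Theorem \ref{ThmMain}, the left side of (\ref{EqStats}) is $\ip{(\alpha_aF_J^\rho\beta_b)_{il},\phi}$. Expand the matrix product and use that $\alpha_a,\beta_b$ are self-adjoint. The other claims hold because $\alpha_0+\alpha_1=1$, $\beta_0+\beta_1=1$, and these matrices have entries in $\Q G$.
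\end{proof}

We can also say exactly when the group analyses need no further splitting.

\begin{cor}
\label{CorVerbatim}
For a $\J$-class $J$, the following are equivalent.
\begin{enumerate}
\item[(a)] For each $\rho$, only one of the four subspaces $V^{ab}_{J,\rho}$ is nonzero, so that the analysis on $J$ is the group spectral analysis of each $\HH$-class separately.
\item[(b)] $P_J$ is zero or invertible over $\C G_J$.
\end{enumerate}
\end{cor}

\begin{proof}
If $P=0$, then $\alpha=0$ and $\beta=0$, and only $ab=11$ occurs. If $P\ne0$, then every $V^{00}_{J,\rho}$ is nonzero. In that case (a) says that $\alpha X\beta=X$ for all $X$, which means $QP=1$ and $PQ=1$.
\end{proof}

When $\C S$ is semisimple the residual subspaces vanish, so (a) holds for every $J$. For $S=R_n$ the $\HH$-classes are the sets of partial rankings with a given domain and range, and we recover \cite[Theorem 4.4]{Malandro}. The same conclusion now holds for the monoid of all $n\times n$ matrices over a finite field, whose complex algebra is semisimple \cite{OP}.

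\subsection{An example: rankings with ties}
\label{SecExample}

Let $S$ be $T_n$ or $PT_n$, and let $J$ be the class of maps of rank $k$, where $1\le k\le n$. Here $G=S_k$. Let $\Inj$ be the set of injections $[k]\to[n]$. For $I$ we take representatives of the $S_k$-orbits on $\Inj$. For $\Lambda$ we take representatives of the $S_k$-orbits on the surjections $[n]\to[k]$, which are allowed to be partial when $S=PT_n$. Each element of $J$ is uniquely $\iota g\tau$ with $\iota\in I$, $g\in S_k$ and $\tau\in\Lambda$. Thus a row records which grades were used, and a column records which candidates were graded and which were tied. The entry $P_{\tau\iota}$ is $\tau\iota$ if this is a permutation of $[k]$, and is $0$ otherwise.

Identify the column vectors $(\C S_k)^I$ with $\C\Inj$ by sending the vector with $g$ in position $\iota$ to $\iota g$. By Pieri's rule, $\C\Inj$ is the orthogonal direct sum of irreducible $(S_n,S_k)$-bimodules $U_{\nu\lambda}$, one for each pair $\nu\vdash n$, $\lambda\vdash k$ such that $\nu/\lambda$ is a horizontal strip. Let $\Pi_{\nu\lambda}$ be the projection $x\mapsto e_\nu xe_\lambda$ onto $U_{\nu\lambda}$. The {\em content} $c(\square)$ of a cell in a Young diagram is its column number minus its row number.

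\begin{thm}
\label{ThmPoisson}
Let $Y$ be a Poisson random variable with mean $t$, where $t=k$ for $T_n$ and $t=k+1$ for $PT_n$. Then $P^\dagger P$ acts on $U_{\nu\lambda}$ as the scalar
\[
\theta_{\nu\lambda}=\mathbb E\prod_{\square\in\nu/\lambda}\bigl(Y-n+k+1+c(\square)\bigr).
\]
Consequently
\[
\alpha=\sum_{\theta_{\nu\lambda}\ne0}\Pi_{\nu\lambda},\qquad
\beta=\sum_{\theta_{\nu\lambda}\ne0}\frac{P\,\Pi_{\nu\lambda}P^\dagger}{\theta_{\nu\lambda}}.
\]
\end{thm}

The proof is in Appendix \ref{AppPoisson}. For $PT_n$ no $\theta_{\nu\lambda}$ vanishes, because the rows of $P$ indexed by partial bijections form an invertible matrix. For $T_n$, Putcha proved that the irreducible representation $(J,\lambda)$ has degree $\binom nkd_\lambda$ when $\lambda\ne(1^k)$, and degree $\binom{n-1}{k-1}$ when $\lambda=(1^k)$ \cite[Theorem 2.1]{Putcha}. This degree is the rank of $\lambda(P)$. So for $k<n$ the kernel of $P$ has dimension $\binom{n-1}{k}$. That is the dimension of $U_{\nu\lambda}$ for $\lambda=(1^k)$ and $\nu=(n-k,1^k)$, where our formula gives $t^{n-k}-kt^{n-k-1}=0$. This is therefore the only term omitted from the sums.

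\begin{ex}
Consider the $18$ ballots of rank $2$ in $T_3$. With indices modulo $3$, let $\iota_i$ send $1,2$ to $i+1,i+2$, and let $\tau_l$ send $l$ to $1$ and the other two candidates to $2$. Then $P_{li}$ is $0$, the identity, or the transposition $\gamma$, according as $l-i$ is $0$, $1$ or $2$. Theorem \ref{ThmPoisson} gives $\theta_{\nu\lambda}=2+c(\square)$, whose values are $4,1$ for $\lambda=(2)$ and $3,0$ for $\lambda=(1,1)$.

Group spectral analysis turns a tally $f$ into two $3\times3$ tables, with entries
\[
f(\iota_i\tau_l)+f(\iota_i\gamma\tau_l)\qquad\text{and}\qquad f(\iota_i\tau_l)-f(\iota_i\gamma\tau_l).
\]
In the trivial representation $P$ is invertible, so the first table is not split further. In the sign representation $P$ is a skew-symmetric circulant of rank $2$, and both $\alpha$ and $\beta$ subtract the mean. The second table therefore receives the classical two-way analysis of variance. Its doubly centered part is the isotypic projection. Its row effects, column effects and grand mean are the residual parts $01$, $10$ and $11$, which no irreducible representation detects.
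\end{ex}

\subsection{Spectral analysis under the semigroup basis association}

We now identify a dataset $f$ with $\sum_sf(s)s$. Write this element as $\sum_J\br{Z_J}$. Its spectral analysis is given by Theorem \ref{ThmMain} with $Z_J$ in place of $F_J$, so the task is to find $Z_J$. Put $\sT_J(f)=P\sL_J(f)$. For $J$ regular, Proposition \ref{PropCoords}(c) shows that this is a table of marginal counts:
\[
\sT_J(f)_{li}=\sum_{g\in G}\Bigl(\sum_{s:\ y_lsx_i=g}f(s)\Bigr)g.
\]

\begin{thm}
\label{ThmSemigroup}
For any finite semigroup and any spectral basis,
\[
\alpha Z_J\beta=Q\sT_J(f)Q,\quad
\alpha Z_J(1-\beta)=Q\sR_J(f)(1-\beta),\quad
(1-\alpha)Z_J\beta=(1-\alpha)\sL_J(f)Q.
\]
In particular, the statistics with $ab\neq11$ do not depend on the spectral basis. If every matrix $\rho(P_J)$ has full row rank or full column rank, then the spectral basis is unique, and it is determined by
\begin{equation}
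\label{EqZeta}
Z_J=Q\sR_J(f)+\sL_J(f)Q-Q\sT_J(f)Q.
\end{equation}
\end{thm}

\begin{proof}
Let $\varepsilon=\br{Q_J}$, which lies in $B$ by (\ref{EqSigma}). By (\ref{EqBimod}) we have $\varepsilon f=\sum_{K\le J}\br{\varepsilon\cdot Z_K}$. Taking images in $M_J$ gives $Q\cdot f=Q\cdot Z_J$, that is, $Q\sR_J(f)=\alpha Z_J$. In the same way $\sL_J(f)Q=Z_J\beta$. The three formulas follow.

Under the rank hypothesis every $V^{11}_{J,\rho}$ vanishes, by (\ref{EqDims}). The three formulas then add up to (\ref{EqZeta}). This fixes the coordinates of every element of $\C S$, and hence the basis.
\end{proof}

The rank hypothesis holds for $PT_n$, and whenever $\C S$ is semisimple. If $S$ is inverse we may take $y_i=x_i^{-1}$, so that $P=Q=1$ and $Z_J=\sT_J(f)$. The condition $y_lsx_i=g$ then says that $s\ge x_lgy_i$ in the natural partial order. Thus the coefficient of $\br t$ is $\sum_{s\ge t}f(s)$, as in \cite[Theorem 4.6]{Malandro}.

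In general $PQ\sT_J(f)QP=\sT_J(f)$, by (\ref{EqT}) below. The isotypic projections therefore carry exactly the information in the marginal counts, and the residual projections carry everything else.

\subsection{Isotypic subspaces of the radical}

A residual subspace need not be isotypic as a $B$-bimodule, so one may wish to decompose it further. Let $\varepsilon_1,\ldots,\varepsilon_r$ be the identities of the minimal ideals of $B$. Put $\varepsilon_0=1-\sum_{j\ge1}\varepsilon_j\in\C S^1$, which is zero if $S$ is a monoid. The isotypic subspaces of the $B$-bimodule $\C S$ are the nonzero spaces $\varepsilon_j\C S\varepsilon_m$. By (\ref{EqBimod}), their projections are again row and column operations on the group projections:
\[
\varepsilon_j\Bigl(\sum_J\br{F_J}\Bigr)\varepsilon_m=\sum_{J,\rho}\br{\sL_J(\varepsilon_j)F_J^\rho\sR_J(\varepsilon_m)}.
\]
We could not have required in Definition \ref{DefSpectral} that all these subspaces be orthogonal.

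\begin{ex}
Let $S=\{1,e,c_1,c_2,c_3\}\subseteq T_3$, where $c_i$ is the constant map with value $i$, and $e$ fixes $1$ and $2$ and sends $3$ to $2$. The constants form the lowest $\J$-class, so $\br{c_i}=c_i$ in every unitriangular basis. The vectors $c_1-c_2$ and $c_2-c_3$ span one-dimensional left ideals, on which $e$ acts as $1$ and $0$. For every subalgebra complementary to $\rad$ they therefore lie in different left isotypic subspaces. Their inner product is $-1$.
\end{ex}

Weighting the rows and columns removes this obstruction.

\begin{thm}
\label{ThmIsotypic}
Every spectral basis determines an inner product $\ip{\cdot,\cdot}_B$ on $\C S$ with the following properties.
\begin{enumerate}
\item[(a)] It agrees with $\ip{\cdot,\cdot}$ on $B$, and the $V^{ab}_{J,\rho}$ remain mutually orthogonal.
\item[(b)] There are positive definite matrices $\Gamma_J,\Delta_J$ over $\C G_J$ such that $\ip{\br X,\br Y}_B=\ip{\Gamma_JX\Delta_J,Y}$ for $X,Y\in M_J$.
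\item[(c)] The subspaces $\varepsilon_j\C S\varepsilon_m$ are mutually orthogonal, and the orthogonal complement of a left (right) $B$-submodule is a left (right) $B$-submodule.
\end{enumerate}
\end{thm}

\begin{proof}
By (\ref{EqSigma}), $B$ is isometrically isomorphic to the orthogonal sum of the algebras $B_J$. The left multiplications of $B_J$ are the maps $Y\mapsto AY$ with $A\in B_JP=\alpha\Mat_I(\C G)\alpha$, and this set is closed under $\dagger$. So the left multiplications of $B$ form a unital $*$-algebra of operators on $B$. Such an algebra is spanned by its unitary elements. Hence the elements of $B$ whose left multiplications are isometries of $B$ form a compact group $\mathcal U$ which spans $B$. Right multiplication gives a second such group $\mathcal U'$.

The map $u\mapsto\hat u=u+\varepsilon_0$ embeds each of these groups in the units of $\C S^1$. Using Haar probability measures, define
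\[
\ip{f,f'}_B=\int_{\mathcal U}\int_{\mathcal U'}\ip{\hat uf\hat v,\hat uf'\hat v}\,dv\,du.
\]
Part (a) follows from the choice of the two groups and the fact that the $V^{ab}_{J,\rho}$ are $B$-bimodules. Part (b) follows from (\ref{EqBimod}), with
\[
\Gamma_J=\int_{\mathcal U}\sL_J(\hat u)^\dagger\sL_J(\hat u)\,du,\qquad
\Delta_J=\int_{\mathcal U'}\sR_J(\hat v)\sR_J(\hat v)^\dagger\,dv.
\]

Since the minimal ideals of $B$ are orthogonal, each $1-2\varepsilon_j$ with $j\ge1$ equals $\hat u$ for some $u\in\mathcal U\cap\mathcal U'$. On either side it acts as an isometric involution for $\ip{\cdot,\cdot}_B$, and so is self-adjoint. The left and right multiplications by $\varepsilon_0,\ldots,\varepsilon_r$ are therefore orthogonal projections, which proves the first claim in (c). The orthogonal complement of a left submodule is stable under every $\hat u$ with $u\in\mathcal U$. It is then stable under every $\varepsilon_j$, hence under $\mathcal U$, and hence under $B$. Right submodules are treated in the same way.
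\end{proof}

\section{Concluding remarks and open questions}
\label{SecConclusion}

The reduction of semigroup spectral analysis to groups needs neither inverses nor semisimplicity. It also needs no classification of indecomposable modules. Theorem \ref{ThmExist} supplies a canonical semisimple subalgebra $B$, and restriction to $B$ gives every $\C S$-module a canonical isotypic decomposition. The price is that the pieces are invariant under $B$ and under the units of $S$, but not in general under all of $S$.

Two questions remain. Is there a combinatorial formula for a spectral basis of $\C T_n$? By Section \ref{SecExample} and Theorem \ref{ThmSemigroup}, only the coordinates in $V^{11}_{J,\rho}$ with $\rho$ a sign representation lack one. Also, do the sandwich matrices of other families, such as the Brauer and partition monoids, have singular values as simple as those in Theorem \ref{ThmPoisson}?

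\appendix

\section{Basic structure theory for finite semigroups}
\label{AppBasic}

We use the following standard facts about a finite semigroup \cite{CP,SteinbergBook}. Within a $\J$-class, every $\mathcal R$-class meets every $\mathcal L$-class. If $sx$ is in the $\J$-class of $x$, then it is in the $\mathcal L$-class of $x$, and dually. A $\J$-class $J$ is regular if and only if $JJ\cap J\ne\emptyset$. Lastly, Green's lemma says that if $hb$ is in the $\mathcal R$-class of $h$, then $x\mapsto xb$ is a bijection from the $\mathcal L$-class of $h$ to that of $hb$ which preserves $\mathcal R$-classes, and dually.

\begin{proof}[Proof of Proposition \ref{PropCoords}]
Fix $h\in J$, idempotent if $J$ is regular, and let $L,R,G$ be its $\mathcal L$-, $\mathcal R$- and $\HH$-classes. For $x=ah$ and $y=hb$ with $a,b\in S^1$, put $x\circ y=ahb$. This is well defined because it equals both $xb$ and $ay$, and $(x\circ g)\circ y=x\circ(g\circ y)$ for $g\in G$. By Green's lemma, $(G,\circ)$ is a group with identity $h$. Choose representatives $x_i\in L$ of the $\mathcal R$-classes in $J$, and $y_l\in R$ of the $\mathcal L$-classes. Again by Green's lemma, $g\mapsto x_i\circ g\circ y_l$ is a bijection from $G$ to the intersection of these two classes. This proves (a).

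Let $s\in S^1$. Either $sx_i=x_j\circ g'$ for some $j$ and $g'\in G$, or $sx_i\in S_{<J}$. In the first case $s(x_i\circ g\circ y_l)=x_j\circ g'\circ g\circ y_l$ for all $g,l$. In the second case all these products lie in $S_{<J}$. This defines $\sL_J(s)$, and $\sR_J(s)$ is defined dually. We extend both linearly.

If $J$ is not regular, the product in $M_J$ is zero and we take $P=0$. If $J$ is regular, then $\circ$ is the product of $S$, and an element of $hS^1h$ lies either in $G$ or in $S_{<J}$. Let $P_{li}$ be $y_lx_i$ if this lies in $G$, and $0$ otherwise. Then $X\cdot Y=XPY$, the entries of $P\sL_J(s)$ are as stated, and $P\ne0$ because $h\cdot h=h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropRad}]
(a) The map $X\mapsto XP$ is an algebra isomorphism from $B_J=Q\cdot M_J\cdot Q$ to $\alpha\Mat_I(\C G)\alpha$, with inverse $A\mapsto AQ$. This corner of a semisimple algebra is a direct sum of full matrix algebras, one of size $\operatorname{rank}\rho(\alpha)=\operatorname{rank}\rho(P)$ for each $\rho$. If $J$ is regular, then $P$ has an entry in $G$, so all these ranks are positive. Otherwise they are all zero.

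(b) We have $Y\cdot X\cdot Z=YPXPZ$, which vanishes for all $Y,Z$ if and only if $PXP=0$. This is equivalent to $\alpha X\beta=0$, because $\alpha X\beta=QPXPQ$ and $P\alpha X\beta P=PXP$. So $N_J$ is the kernel of the orthogonal projection onto $B_J$.

(c) The identity $(X\cdot a)\cdot Y=X\cdot(a\cdot Y)$ gives
\begin{equation}
\label{EqT}
\sR_J(a)P=P\sL_J(a).
\end{equation}
Hence $\pi_J(a)=QP\sL_J(a)Q=Q\sR_J(a)PQ$, and
\[
\pi_J(a)\cdot\pi_J(b)=Q\sR_J(a)\,PQPQP\,\sL_J(b)Q=Q\sR_J(a)P\sL_J(b)Q=\pi_J(ab).
\]
The statement about $a\in\C S_{\le J}$ follows from the way $a$ acts on each $M_K$. By induction on the order of $\J$-classes it implies
\begin{equation}
\label{EqOnto}
\pi(\C S_{\le J})=\bigoplus_{K\le J}B_K,
\end{equation}
so $\pi$ is onto.

Let $D$ be an ideal of $S$ and $J$ a maximal $\J$-class in $D$. Taking the part supported on $J$ is an algebra homomorphism $\C D\to M_J$, and elements of $\C D$ act on $M_J$ through it. It therefore sends $\ker\pi\cap\C D$ into $N_J$. By (b),
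\[
(\ker\pi\cap\C D)^3\subseteq\ker\pi\cap\C(D\setminus J).
\]
Removing the $\J$-classes one at a time shows that $\ker\pi$ is nilpotent. As $\Bbar$ is semisimple, $\ker\pi=\rad$.

(d) By (\ref{EqOnto}), $\sigma(Q_J)\in\C S_{\le J}+\rad$. Its image in $\C S/\C S_{\le J}$ is both idempotent and nilpotent, hence zero. Now use $\sigma(B_J)=\sigma(B_J)\sigma(Q_J)$.
\end{proof}

\section{The canonical spectral basis of a finite semigroup}
\label{AppExist}

Here we prove Theorem \ref{ThmExist}. If $S$ has no identity, then $\C S$ is an ideal of $\C S^1$ with the same radical, and deleting $\br1$ from a spectral basis of $\C S^1$ leaves a spectral basis of $\C S$. So we assume that $S$ is a monoid. For $X\in M_J$, let $\widetilde X\in\C S$ be the element supported on $J$ with the same coefficients as $X$.

Let $\{p_i\}$ and $\{q_i\}$ be dual bases of $\Bbar$ for the trace form of its regular representation. The tensor $\sum p_i\otimes q_i$ does not depend on the bases. It is rational, and it is unchanged when the two factors are exchanged. On a summand $\Mat_d(\C)$ it equals $d^{-1}\sum_{j,k}E_{jk}\otimes E_{kj}$, from which we read off, for $x\in\Bbar$,
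\begin{equation}
\label{EqSep}
\sum p_iq_i=1,\qquad\sum xp_i\otimes q_i=\sum p_i\otimes q_ix,\qquad\sum p_ix\otimes q_i=\sum p_i\otimes xq_i.
\end{equation}

\subsection*{Step 1: commuting with every Moore--Penrose inverse}

Define the subalgebra
\[
C=\{a\in\C S:\ a\cdot Q_J=Q_J\cdot a\text{ in }M_J\text{ for every }J\}.
\]
Conjugation by a unit of $S$ is an automorphism preserving each $\J$-class, so it fixes each $Q_J$ by Proposition \ref{PropRad}(b). Hence $C$ contains the units. We claim that $\pi(C)=\Bbar$.

Let $X\in B_J$. List the classes strictly below $J$ as $K_1,\ldots,K_m$, so that $K_j>K_k$ implies $j<k$. Put
\[
a_0=\widetilde X,\qquad a_j=(1-\widetilde Q_{K_j})\,a_{j-1}\,(1-\widetilde Q_{K_j}),\qquad a=a_m.
\]
Then $a\in\C S_{\le J}$ and $a_J=X$. So $a\cdot Q_J=X=Q_J\cdot a$, and $a$ acts as zero on $M_K$ for $K\not\le J$.

Now let $K=K_j$. For $k>j$ we have $K\not\le K_k$, so $1-\widetilde Q_{K_k}$ acts on $M_K$ as the identity. Thus $a$ acts on $M_K$ as $a_j$ does. Since $1-\widetilde Q_K$ annihilates the idempotent $Q_K$ on both sides, $a\cdot Q_K=0=Q_K\cdot a$. We conclude that $a\in C$ and $\pi(a)=X$, which proves the claim.

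\subsection*{Step 2: a multiplicative section with values in $C$}

Call a linear map $\sigma:\Bbar\to C$ {\em admissible} if $\pi\sigma=\textup{id}$, $\sigma(1)=1$, and $\sigma(\pi(u)x\pi(v))=u\sigma(x)v$ for all units $u,v$ of $S$.

To obtain one, use the inner product in which $S$ itself is orthonormal. Let $W$ be the orthogonal complement of $C\cap\rad$ in $C$. By Step 1, $\pi|_W$ is a bijection onto $\Bbar$. Multiplication by a unit is an isometry preserving $C$ and $\rad$, so it preserves $W$. Discarding the nonunits maps $\C S$ onto a semisimple group algebra, so $\rad$ is supported on the nonunits and $1\in W$. Thus $(\pi|_W)^{-1}$ is admissible.

For admissible $\sigma$, put $\delta(x,y)=\sigma(xy)-\sigma(x)\sigma(y)$. Suppose that $\delta$ takes values in $\rad^r$, as it always does for $r=1$. Expanding gives the identity
\begin{equation}
\label{EqCocycle}
\sigma(z)\delta(x,y)=\delta(zx,y)-\delta(z,xy)+\delta(z,x)\sigma(y).
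\end{equation}
Define linear maps $\kappa,\kappa':\Bbar\to C\cap\rad^r$ by
\[
\kappa(x)=\sum\sigma(p_i)\delta(q_i,x),\qquad\kappa'(x)=\sum\delta(x,p_i)\sigma(q_i).
\]
Modulo $\rad^{2r}$, (\ref{EqSep}) gives
\[
\sigma(x)\kappa(y)\equiv\sum\sigma(xp_i)\delta(q_i,y)=\sum\sigma(p_i)\delta(q_ix,y).
\]
Together with (\ref{EqCocycle}), this yields
\begin{align*}
\sigma(x)\kappa(y)-\kappa(xy)+\kappa(x)\sigma(y)
&\equiv\sum\sigma(p_i)\bigl[\delta(q_ix,y)-\delta(q_i,xy)+\delta(q_i,x)\sigma(y)\bigr]\\
&=\sum\sigma(p_i)\sigma(q_i)\delta(x,y)\equiv\delta(x,y).
\end{align*}
The same computation in the opposite algebra gives the same congruence for $\kappa'$. Consequently
\[
\sigma^+=\sigma+\tfrac12(\kappa+\kappa')
\]
is multiplicative modulo $\rad^{2r}$.

The map $\sigma^+$ is again admissible. Indeed, $\kappa(1)=0$. For a unit $u$ we have $\delta(z,x\pi(u))=\delta(z,x)u$ and $\delta(z,\pi(u)x)=\delta(z\pi(u),x)$. Hence $\kappa(x\pi(u))=\kappa(x)u$ and, by (\ref{EqSep}),
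\[
\kappa(\pi(u)x)=\sum\sigma(\pi(u)p_i)\delta(q_i,x)=u\kappa(x).
\]
The map $\kappa'$ is handled symmetrically.

Start from $(\pi|_W)^{-1}$ and repeat the operation $\sigma\mapsto\sigma^+$. Since $\rad$ is nilpotent, the sequence becomes constant at an admissible algebra homomorphism. From now on $\sigma$ denotes this homomorphism, and $B=\sigma(\Bbar)$. Then $\C S=B\oplus\rad$, and $B$ contains the units of $S$.

\subsection*{Step 3: the leading terms of $B$}

By Proposition \ref{PropRad}(d), $\sigma(B_J)\subseteq\C S_{\le J}$. We claim that
\begin{equation}
\label{EqLead}
\sigma(X)_J=X\qquad(X\in B_J).
\end{equation}
The element $E=\sigma(Q)_J$ is idempotent, and it commutes with $Q$ because $\sigma(Q)\in C$. Therefore
\[
E\cdot Q=Q\cdot E=Q\cdot E\cdot Q=\pi_J(\sigma(Q))=Q.
\]
So $E-Q$ is an idempotent with $Q\cdot(E-Q)\cdot Q=0$. It lies in the nilpotent algebra $N_J$, and hence $E=Q$. For $X\in B_J$ we have $\sigma(X)=\sigma(Q)\sigma(X)\sigma(Q)$. Thus $\sigma(X)_J=Q\cdot\sigma(X)\cdot Q=\pi_J(\sigma(X))=X$.

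\subsection*{Step 4: the basis}

We define $\br{\,\cdot\,}$ on each summand of $M_J=B_J\oplus N_J$.

For $X\in B_J$ put $\br X=\sigma(X)$. If $y\in\Bbar$, then (\ref{EqLead}) gives $\sigma(y)\cdot X=\sigma(yX)_J=yX$, and similarly on the right. So (\ref{EqBimod}) holds on $B_J$.

For $X\in N_J$ we have $\pi(\widetilde X)\in\bigoplus_{K<J}B_K$, and so $\sigma\pi(\widetilde X)\in\C S_{<J}$. The element $\eta(X)=\widetilde X-\sigma\pi(\widetilde X)$ therefore lies in $\rad\cap\C S_{\le J}$ and satisfies $\eta(X)_J=X$. As $N_J$ is a sub-bimodule, we may define
\begin{equation}
\label{EqAverage}
\br X=\sum_{i,j}\sigma(p_i)\,\eta\bigl(\sigma(q_i)\cdot X\cdot\sigma(p_j)\bigr)\,\sigma(q_j).
\end{equation}
This also lies in $\rad\cap\C S_{\le J}$. The first identity of (\ref{EqSep}) gives $\br X_J=X$. The second, applied to the sum over $i$ and to the sum over $j$, gives the two halves of (\ref{EqBimod}).

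We now have $\br s\in\C S_{\le J}$ and $\br s_J=s$ for $s\in J$, which is (S1). Moreover $\bigoplus_J\br{B_J}=B$ and $\bigoplus_J\br{N_J}\subseteq\rad$, and the inclusion is an equality by dimension. Since $B_J\perp N_J$ in $M_J$, declaring the $\br s$ orthonormal makes $B=\rad^\perp$. This is (S2), and (S3) follows from (\ref{EqBimod}). The units lie in $B$, so (\ref{EqBimod}) also gives $u\br sv=\br{usv}$.

The spaces $B_J$, $N_J$, $C$, $W$ and the maps $\pi$, $\sigma$, $\eta$ are defined over $\Q$, so the basis is rational. They depend only on the multiplication of $S$, so the basis is preserved by isomorphisms. Passing to the opposite semigroup leaves $B_J$, $N_J$, $Q_J$, $\pi$, $C$, $W$ and the symmetric tensor $\sum p_i\otimes q_i$ unchanged. It exchanges $\kappa$ with $\kappa'$, and it exchanges the two sums in (\ref{EqAverage}). The basis is therefore preserved by anti-isomorphisms as well. \qed

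\section{Singular values for the transformation monoids}
\label{AppPoisson}

\begin{proof}[Proof of Theorem \ref{ThmPoisson}]
Identify the vector in $(\C S_k)^\Lambda$ having $g$ in position $\tau$ with the surjection $g^{-1}\tau$. This matches one orthonormal basis with another. Under it, $P$ sends $\iota\in\Inj$ to the sum of all maps $\tau:[n]\to[k]$ (partial maps, for $PT_n$) such that $\tau\iota=\textup{id}$. So $\ip{P\iota,P\iota'}$ counts the common left inverses of $\iota$ and $\iota'$.

Call $\iota'\in\Inj$ an {\em $m$-move} of $\iota$ if it differs from $\iota$ at exactly $m$ arguments and all $m$ new values lie outside the image of $\iota$. Let $A_m$ send $\iota$ to the sum of its $m$-moves. If $\iota'$ is not an $m$-move for any $m\ge0$, then $\iota'(a)=\iota(b)$ for some $a\ne b$, and there is no common left inverse. If it is an $m$-move, a common left inverse is prescribed at $k+m$ points, and there are $t$ options at each other point. With $d=n-k$ we obtain
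\begin{equation}
\label{EqGram}
P^\dagger P=\sum_{m=0}^{d}t^{d-m}A_m.
\end{equation}

Let $X_j=\sum_{i<j}(i\;j)$ be the Jucys--Murphy elements. By a theorem of Jucys \cite{Jucys}, the element $C_r(z)=\prod_{j\le r}(z+X_j)$ is central in $\C S_r$, and acts on the irreducible representation $\mu\vdash r$ as $\prod_{\square\in\mu}(z+c(\square))$. Let $\omega$ be the average of the permutations in $S_n$ fixing $[k]$ pointwise. Identify $\C\Inj$ with $\C S_n\omega$ by matching $w|_{[k]}$ with $w\omega$. For all but finitely many $z$, the element
\[
D(z)=(z+X_{k+1})\cdots(z+X_n)
\]
equals $C_k(z)^{-1}C_n(z)$. It therefore commutes with $\omega$, and right multiplication by it acts on $U_{\nu\lambda}$ as $\prod_{\square\in\nu/\lambda}(z+c(\square))$. Both statements are polynomial in $z$, so they hold for all $z$.

We now compute this operator in a second way. When $D(z)$ is expanded from left to right, the factor $z+X_j$ either adds $j$ as a new cycle, with weight $z$, or inserts $j$ directly after a smaller point in its cycle. So $D(z)$ is the sum of the permutations $v$ having $1,\ldots,k$ in distinct cycles, each weighted by $z$ raised to the number of cycles disjoint from $[k]$.

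The restriction of such a $v$ to $[k]$ is an $m$-move of the inclusion for some $m$. Fix this restriction. Each corresponding $v$ arises exactly once from the following procedure. Begin with the $m$ transpositions $(a\;v(a))$, where $a$ runs over the moved points of $[k]$. Then add the remaining $d-m$ points in increasing order, each either as a new cycle or directly after a point outside $[k]$ that is already present. The total weight is
\[
(z+m)(z+m+1)\cdots(z+d-1)=(z+d-1)_{d-m},
\]
where $(y)_r=y(y-1)\cdots(y-r+1)$.

Since $w\omega D(z)=wD(z)\omega$, right multiplication by $D(z)$ equals $\sum_m(z+d-1)_{d-m}A_m$. Putting $y=z+d-1$, we find that on $U_{\nu\lambda}$
\[
\sum_{m=0}^d(y)_{d-m}A_m=\prod_{\square\in\nu/\lambda}\bigl(y-d+1+c(\square)\bigr).
\]
Substitute $Y$ for $y$ and take expectations. A Poisson variable with mean $t$ has $\mathbb E(Y)_r=t^r$, so the left side becomes (\ref{EqGram}). This proves the formula for $\theta_{\nu\lambda}$. The formulas for $\alpha$ and $\beta$ follow from (\ref{EqMP}), since $P\,\Pi_{\nu\lambda}=0$ whenever $\theta_{\nu\lambda}=0$.
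\end{proof}

\end{document}
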